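# A quadratic lower bound for the infeasible projection algorithm on strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infeasible projection algorithm (IPA) of Ye (Numer. Algorithms **89**, 1723–1742, 2022) stores one half-space per iteration and projects onto the stored half-space farthest from the current point. Let the underlying mapping be $L$-Lipschitz and $\mu$-strongly monotone, put $\kappa=L/\mu$, and fix $L$ and the parameters of the algorithm. The known Q-linear rate of IPA then gives $O(\kappa^2\ln(1/\varepsilon))$ iterations, whereas projecting onto the newest half-space gives $O(\kappa\ln(1/\varepsilon))$. We show that the square cannot be removed. For every large $\kappa$ we construct a problem in $\mathbb R^4$ on which IPA needs $\Omega(\kappa^2)$ iterations to divide the error by four. This holds on a ball of initial points, for all trial step-sizes within the safeguards, and for all selections of a half-space within a fixed factor of the farthest. For IPA with a constant step-size and deterministic tie-breaking, a second example shows that the asymptotic convergence factor can be as poor as $1-O(\kappa^{-2}\ln\kappa)$. One additional half-space projection per iteration restores the linear dependence on $\kappa$ and preserves global convergence without monotonicity.

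**Keywords** Variational inequalities · Projection algorithm · Farthest half-space · Strongly monotone · Lower bound

**Mathematics Subject Classification (2020)** 47J20 · 65K15 · 90C33 · 90C60

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem asks for $x\in C$ with

$$\langle F(x),u-x\rangle\ge0\quad\text{for all }u\in C.\tag{1}$$

Write $S$ for its solution set. The dual solution set is

$$S_D:=\{x\in C:\langle F(u),u-x\rangle\ge0\text{ for all }u\in C\}.$$

The mapping $F$ is $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$. In that case $S=S_D=\{x^*\}$. If $F$ is also $L$-Lipschitz, we put $\kappa:=L/\mu$.

The projection and contraction methods [2, 3] project the current point onto a half-space that separates it from $S_D$. When only $S_D\ne\emptyset$ is assumed, the usual arguments for such methods give subsequential convergence; see [4] for a recent account of the related methods of Korpelevich and Popov. Ye and He [5] obtained convergence of the whole sequence by projecting onto the intersection of $C$ with all the half-spaces found so far; see also [6]. Ye [1] replaced this growing subproblem by one projection, onto the **farthest** stored half-space. The resulting algorithm, IPA, converges whenever $S_D\neq\emptyset$. It converges Q-linearly under Lipschitz continuity and an error bound [1, Theorems 3.5 and 5.1].

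For strongly monotone problems, the factor obtained in [1] is $1-\Theta(\kappa^{-2})$. Under an error bound alone, a square is to be expected: for a rotation by a right angle scaled by $\mu$, the projection and contraction step of size $\alpha$ has factor $(1+\alpha^2\mu^2)^{-1/2}$. Slow rotations also underlie the lower bounds in [7].

Under strong monotonicity one expects more. Extragradient-type methods need $O(\kappa\ln(1/\varepsilon))$ iterations [8, 9], which is optimal for deterministic first-order methods in high dimension [10]. The same bound holds if one projects onto the newest half-space of IPA, or onto the intersection of all of them (Theorem 5.1 below). The farthest half-space gives a step at least as long as the newest one, so the square might seem to be a defect of the analysis.

We prove that it is a property of the algorithm. With $L$ and the parameters of IPA fixed, and for all large $\kappa$, we obtain two lower bounds for strongly monotone problems in $\mathbb R^4$.

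- IPA can need $\Omega(\kappa^2)$ iterations to divide $\|x^k-x^*\|$ by four (Theorem 3.4). This order is exact. One mapping works for all trial step-sizes within the safeguards, including the safeguarded Barzilai–Borwein steps of [1]. It also works for all selections within a fixed factor of the farthest.
- For the simplified IPA of [1], which has a constant step-size, and any deterministic tie-breaking rule, the relative error can stay above a constant times $\exp(-Mk\kappa^{-2}\ln\kappa)$ for **all** $k$, with $M$ independent of $\kappa$ (Theorem 4.3). Hence the rate in [1, Theorem 5.1] can be improved by at most a factor of order $\ln\kappa$, even under strong monotonicity.

To our knowledge, no lower bound of order larger than $\kappa$ was known for IPA on this class.

The farthest half-space rule comes from the relaxation method for linear inequalities [11, 12]. Its slow zigzag in a thin wedge is classical [13], and we use this effect. The difficulty here is that the wedge cannot be prescribed. IPA must generate it from a strongly monotone mapping and then prefer it to the newest half-space in almost every iteration, since $O(\kappa)$ projections onto the newest half-space already divide the error by four.

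Section 2 recalls IPA and collects two lemmas. Sections 3 and 4 contain the lower bounds. Section 5 gives the corresponding upper bounds and a modification of IPA that avoids the loss.

## 2 Preliminaries

We write $P_C$ for the projection onto $C$, $\mathbb B(p,\rho)$ for a closed ball, and $s_+:=\max\{s,0\}$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,v\rangle=\operatorname{Re}(\bar uv)$, and we write $\mathrm i$ for the imaginary unit.

The algorithm of [1] is the case $\gamma=1$ of the following scheme. We omit its stopping test.

**Algorithm 1**

Step 0. Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\eta,\sigma\in(0,1)$, $\gamma\in(0,1]$ and $x^0\in\mathbb R^n$. Put $k=0$.

Step 1. Take any $\alpha_k^0\in[\alpha_{\min},\alpha_{\max}]$. Let $\alpha_k$ be the first of $\alpha_k^0,\alpha_k^0\eta,\alpha_k^0\eta^2,\dots$ for which $z^k:=P_C(x^k-\alpha_kF(x^k))$ satisfies

$$\alpha_k\|F(x^k)-F(z^k)\|\le\sigma\|x^k-z^k\|.\tag{2}$$

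Step 2. Store $H_k:=\{v:\langle x^k-z^k-\alpha_k(F(x^k)-F(z^k)),v-z^k\rangle\le0\}$.

Step 3. Take any $t_k\le k$ with

$$\operatorname{dist}(x^k,H_{t_k})\ge\gamma\max_{j\le k}\operatorname{dist}(x^k,H_j),\qquad\text{and put}\quad x^{k+1}:=P_{H_{t_k}}(x^k).\tag{3}$$

Step 4. Increase $k$ by one and return to Step 1.

The simplified algorithm IPA$_L$ of [1] has $\gamma=1$ and $\alpha_k=\lambda\in(0,1/L)$ for all $k$.

Our examples have $C=\mathbb R^n$, and the line search accepts every trial step. After scaling, they fit the following setting. Let $F$ be monotone and $\frac12$-Lipschitz, and fix $\gamma$ and a compact set $\mathcal A\subset(0,1]$. A **run** of $F$ is a sequence satisfying (3), where

$$\alpha_k\in\mathcal A,\qquad z^k=x^k-\alpha_kF(x^k),\qquad H_k=\{v:\langle F(z^k),v-z^k\rangle\le0\}.$$

Every zero of $F$ lies in every $H_j$, so a run that reaches a zero stays there. Before that happens $F(z^j)\ne0$, and we put

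$$d_k:=\|x^{k+1}-x^k\|,\qquad\beta_k:=\frac{d_k}{\|F(z^{t_k})\|},\qquad\delta_j(p):=\frac{\langle F(z^j),p-z^j\rangle}{\|F(z^j)\|}.$$

Thus $x^{k+1}=x^k-\beta_kF(z^{t_k})$ and $\operatorname{dist}(p,H_j)=\delta_j(p)_+$.

**Lemma 2.1** Let $F(x^*)=0$. Every run has the following properties.

(a) If $F(x^k)\neq 0$, then $\|x^{k+1}-p\|^2=\|x^k-p\|^2-d_k^2+2d_k\delta_{t_k}(p)$ for all $p$.

(b) The sequence $\|x^k-x^*\|$ is nonincreasing, and $\sum_kd_k^2\le\|x^0-x^*\|^2$. Moreover, $\frac12\|x^k-x^*\|\le\|z^k-x^*\|\le\frac32\|x^k-x^*\|$.

(c) We have $d_k\ge\gamma\alpha_k\|F(x^k)\|/3$. If $x^*$ is the only zero of $F$, then $x^k\to x^*$.

*Proof* Part (a) follows by expanding the square and using $\delta_{t_k}(x^k)=d_k$. Part (b) follows from $\delta_j(x^*)\le0$ and $\|F(x^k)\|\le\frac12\|x^k-x^*\|$. Since $\|F(z^k)-F(x^k)\|\le\frac12\|F(x^k)\|$, we have

$$\delta_k(x^k)=\alpha_k\langle F(z^k),F(x^k)\rangle/\|F(z^k)\|\ge\alpha_k\|F(x^k)\|/3.$$

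This gives the inequality in (c). By (b), the run is bounded and $F(x^k)\to0$, which gives the last assertion. □

**Lemma 2.2** Let monotone $\frac12$-Lipschitz mappings $F_m$ converge pointwise to $F$, and take runs of $F_m$ with $x_m^0\to x^0$. There are a subsequence and a run of $F$ such that $x_m^k\to x^k$ and $z_m^k\to z^k$ whenever $F(x^j)\ne0$ for all $j<k$.

*Proof* Pass to a diagonal subsequence along which, for each $k$, the step $\alpha_k$ converges and $t_k$ is eventually constant. The convergence $F_m\to F$ is locally uniform. Hence, if $x^j_m\to x^j$ and $F(x^j)\ne0$, the functions $\delta_j$ converge locally uniformly. Both relations in (3) therefore pass to the limit, by induction on $k$. □

We verify Lipschitz and monotonicity bounds on the Jacobian, almost everywhere. In doing so we use that a radial mapping $x\mapsto\pi(\|x\|)x/\|x\|$ has a symmetric Jacobian with eigenvalues $\pi'(\|x\|)$ and $\pi(\|x\|)/\|x\|$.

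## 3 IPA and its lower bound

We work in $\mathbb R^4=\mathbb C^2$ with $x=(w,y)$. The variable $w$ rotates quickly, and its first half turn leaves half-spaces whose normals nearly cancel. The variable $y$ moves along a spiral at a small speed $\omega$, of order $1/\kappa$. A weak coupling tilts the early half-spaces so that, on a short arc of the spiral, no value of $w$ satisfies all of them. On this arc IPA zigzags between them, and each such step moves $y$ by only $O(\omega^2)$.

We begin with the half turn. Let $0<\nu\le1/16$, and let $N:\mathbb C\to\mathbb C$ be monotone and $\frac12$-Lipschitz with

$$N(w)=-\mathrm i\nu w\quad\text{for }|w|\le1.\tag{4}$$

The zero set of $N$ is convex, so it equals $\{0\}$. For runs of $N$ we write $w^k,u^k$ in place of $x^k,z^k$. Such a run is **$c$-enclosing**, where $0<c\le1$, if the following hold.

(E1) For every $k$, either $|u^k|<1$ or $\langle N(u^k),u^k\rangle>0$.

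(E2) There is a finite index set $J$ such that $c\le|u^j|<1$ for $j\in J$ and

$$\max_{j\in J}\langle-\mathrm iu^j/|u^j|,w\rangle\ge c|w|\quad\text{for all }w\in\mathbb C.$$

**Lemma 3.1** Let $N(w)=-\mathrm i\nu w$ on $\mathbb C$. There is $c>0$, depending only on $\nu$ and $\mathcal A$, such that every run from $w^0=1/2$ is $c$-enclosing.

*Proof* Lemma 2.1(b) gives $|u^k|\le3/4$, so (E1) holds. We have $u^k=(1+\mathrm i\alpha_k\nu)w^k$ and $H_k=\{v:\operatorname{Im}(\overline{u^k}v)\ge0\}$. Let $\theta_k$ and $\varphi_k$ be arguments of $w^k$ and $u^k$, with $\theta_0=0$ and $\varphi_k-\theta_k\in[\zeta,\pi/8]$, where $\zeta:=\arctan(\nu\min\mathcal A)$.

As long as $\theta_k\le\varphi_0+\pi$, induction gives $\varphi_j\le\theta_k\le\varphi_j+\pi$ for $j<k$. Hence only $H_k$ excludes $w^k$, so $\theta_{k+1}=\varphi_k$ and $|w^{k+1}|\ge|w^k|/2$.

The first $m$ with $\theta_m>\varphi_0+\pi$ is at most $\pi/\zeta+2$, and $\pi+\zeta\le\varphi_m-\varphi_0\le5\pi/4$. The directions of $u^0,\dots,u^m$ thus leave no angular gap larger than $\pi-\zeta$. This proves (E2) with $c=\min\{\sin(\zeta/2),2^{-\pi/\zeta-3}\}$. □

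Next we define the spiral. Put $g:=1+4\mathrm i$, $Y(t):=e^{-gt}$ and $\psi(t):=e^{-t}(\cos4t-4\sin4t)-1$. Then

$$Y'=-gY,\qquad\langle gY(s),Y(t)-Y(s)\rangle=e^{-2s}\psi(t-s).\tag{5}$$

We have $\psi(0)=0$, $\psi'(0)=-17$ and $\psi(3\pi/8)=4e^{-3\pi/8}-1>0$. So $\psi$ has a first positive zero $T<3\pi/8$. It is negative on $(0,T)$, and $|Y|>0.3$ on $[0,T]$. Put $D:=1-\operatorname{Re}Y(T)\in(0,2)$.

Given $\nu$, $c$, $\gamma$ and a small $\omega>0$, define

$$\Lambda:=4+\frac{24}\gamma,\qquad\Gamma:=\frac{\Lambda+2}\nu,\qquad r:=\frac{8\Gamma\omega}{\gamma c},\qquad b:=\frac{\Lambda+6\nu r/\omega}D,\qquad a:=b^{-2}.\tag{6}$$

Only $r$ depends on $\omega$, and $b\ge14$. With $\chi(s):=\min\{(s-2)_+,1\}$, let

$$R(w):=3\nu\min\{(|w|-r)_+,2r\}\frac w{|w|}-\mathrm i\nu\chi(|w|/r)\,w,$$

$$\Phi_\omega(w,y):=\big(R(w)+\omega b^2w,\ \ \omega(gy-b|w|)\big).\tag{7}$$

Note that $\Phi_\omega(0)=0$ and

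$$R(w)=0\ \text{ for }|w|\le r,\qquad R(w)=6\nu r\frac w{|w|}-\mathrm i\nu w\ \text{ for }|w|\ge3r.\tag{8}$$

**Lemma 3.2** The mapping $R$ is monotone and $7\nu$-Lipschitz. For small $\omega$, the mapping $\Phi_\omega$ is $\frac\omega2$-strongly monotone and $8\nu$-Lipschitz. It converges pointwise to $(-\mathrm i\nu w,0)$ as $\omega\to0$.

*Proof* The Jacobian of the radial term of $R$ has eigenvalues in $[0,3\nu]$, and they are at least $3\nu/2$ for $2r<|w|<3r$. The Jacobian of the other term has norm at most $4\nu$. Its symmetric part vanishes outside that annulus and has norm $\nu|w|/(2r)\le3\nu/2$ inside it. This proves the first assertion. Strong monotonicity follows from $b^2s^2+t^2-bst\ge\frac12(s^2+t^2)$. The other assertions follow from (7) and (8). □

The next proposition is the main step. With Section 4 in view, it allows $\Phi_\omega$ to be changed outside

$$U:=\{(w,y):|w|\le a,\ 1/5\le|y|\le2\}.$$

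**Proposition 3.3** For small $\omega>0$, let $F_\omega$ be monotone and $\frac12$-Lipschitz on $\mathbb C^2$, with $F_\omega(0)=0$ and $F_\omega=\Phi_\omega$ on $U$. Suppose that $F_\omega\to F_0$ pointwise as $\omega\to0$, where $F_0(w,1)=(aN(w/a),0)$ and $N$ satisfies (4). Suppose also that all runs of $N$ from a point $\bar w$ are $c$-enclosing.

Then there is $c_1>0$ such that, for $\omega\le c_1$, every run of $F_\omega$ with $\|x^0-(a\bar w,1)\|\le c_1$ satisfies

$$\|x^k\|\ge2/7\quad\text{for all }k\le c_1\omega^{-2}.$$

*Proof* Suppose not. Along a sequence $\omega\to0$ there are then runs with $x^0\to(a\bar w,1)$ and indices $K=o(\omega^{-2})$ with $\|x^K\|<2/7$. Write $x^k=(w^k,y^k)$ and $z^k=(u^k,v^k)$. By Lemma 2.2 we may assume that the runs converge to a run of $F_0$. This limit has the form $(a\bar w^k,1)$, $(a\bar u^k,1)$, where $\bar w^k,\bar u^k$ is a $c$-enclosing run of $N$. By Lemma 2.1(c), $\bar w^k\to0$.

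Fix $0<T_0<T_1<T_2<T$ such that

$$|\psi(t)|\le ca\quad\text{and}\quad b|Y(t)-Y(T)|\le1\qquad\text{for }t\in[T_0,T].\tag{9}$$

Below, $\varepsilon>0$ is sufficiently small, and $\omega$ is sufficiently small in terms of $\varepsilon$. The constants in $O(\cdot)$ may depend on the limit run and on the data already fixed, but not on $\varepsilon$, $\omega$ or the iteration index.

*Step 1: the first iterations.* Let $k_0$ be the first index with $a|\bar w^{k_0}|<\varepsilon$. Then $|w^{k_0}|\le\varepsilon$, and $|y^j-1|,|v^j-1|\le\varepsilon$ for $j\le k_0$. In particular $K>k_0$. By Lemma 2.1(b) and the Cauchy–Schwarz inequality,

$$\omega\sum_{k<K}d_k\le\omega\sqrt K\,\|x^0\|\le\varepsilon.\tag{10}$$

Call $j$ *outer* if $|\bar u^j|\ge1$. There are finitely many outer indices. They, and the indices in $J$, are smaller than $k_0$. By (E1) there is $\varepsilon_0>0$, independent of $\varepsilon$, such that

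$$\delta_j(w,y)<0\quad\text{if }j\text{ is outer},\ |w|\le\varepsilon_0,\ |y|\le2.\tag{11}$$

For every other $j<k_0$ we have $z^j\in U$.

When $z^j\in U$, write $F_\omega(z^j)=(P^j,\omega Q^j)$, where $P^j=R(u^j)+\omega b^2u^j$ and $Q^j=gv^j-b|u^j|$. Then $\frac12\le|Q^j|\le9$ and $\langle P^j,u^j\rangle\ge0$. Put $h_k:=\omega\beta_k$. If $j=t_k$ and $z^j\in U$, then

$$y^{k+1}=y^k-h_kQ^j,\qquad h_k\le2d_k,\qquad h_k|u^j|=O(\omega d_k).\tag{12}$$

The last estimate uses $|P^j|\ge\nu|u^j|$ when $|u^j|\ge3r$, and $r=O(\omega)$ otherwise. For such a step, Lemma 2.1(a) with $p=(w,y^k)$ gives, for every $w$,

$$|w^{k+1}-w|^2+d_k^2\le|w^k-w|^2+2\beta_k\langle P^j,w-u^j\rangle+2h_k\langle Q^j,y^k-v^j\rangle.\tag{13}$$

*Step 2: the variable $y$ follows the spiral.* Put $\tau_k:=0$ for $k\le k_0$ and $\tau_{k+1}:=\tau_k+h_k$ for $k\ge k_0$. Define

$$E_m:=\varepsilon+\max_{k\le m}|y^k-Y(\tau_k)|,\qquad\Sigma_m:=|w^m|^2+\sum_{k=k_0}^{m-1}\big(d_k^2+h_k(\tau_k-\tau_{t_k})\big).$$

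We claim that

$$E_m+\Sigma_m=O(\varepsilon)\quad\text{whenever }k_0\le m\le K\text{ and }\tau_{m-1}\le T_2.\tag{14}$$

This holds for $m=k_0$. Assume it for $k_0\le k<m$. For these $k$ and small $\varepsilon$, we have

$$x^k,z^k\in U,\qquad|w^k|\le\varepsilon_0,\qquad|u^k|\le\tfrac32|w^k|,\qquad|v^k-y^k|\le5\omega.\tag{15}$$

The induction hypothesis is used only through (15), so the constants below do not depend on the constant in (14).

By (11), the index $j=t_k$ is not outer. Hence $z^j\in U$ and $|v^j-Y(\tau_j)|\le E_k$. The ratio $\psi(t)/t$ is bounded above by a negative number on $(0,T_2]$. So (5) gives a constant $c_2>0$ with

$$\langle Q^j,y^k-v^j\rangle\le-c_2(\tau_k-\tau_j)+O(E_k+|u^j|).$$

Insert this into (13) with $w=0$, sum over $k$, and use (10) and (12). We obtain

$$\Sigma_m=O\Big(\varepsilon+\sum_{k=k_0}^{m-1}h_kE_k\Big).\tag{16}$$

In iteration $k$, the difference $y^k-Y(\tau_k)$ changes by

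$$\int_{\tau_k}^{\tau_{k+1}}\big(gY(s)-Q^j\big)\,ds=O\big(d_k^2+h_k(\tau_k-\tau_j)+h_kE_k+\omega d_k\big).$$

Thus $E_m$ also satisfies the bound (16), and the same holds at all earlier indices. Since $\tau_m\le T_2+2\|x^0\|$, the discrete Gronwall inequality gives $E_m=O(\varepsilon)$. Now (16) proves (14).

If $\tau_K\le T_2$, then (14) gives $|y^K|\ge0.3-O(\varepsilon)$, contrary to the choice of $K$. So there are first indices $k_1,k_2\le K$ with $\tau_{k_1}>T_1$ and $\tau_{k_2}>T_2$. Put $l_k:=|y^{k+1}-y^k|$. For $k_0\le k<k_2$ we have $h_k\le2d_k=O(\sqrt\varepsilon)$ and $l_k\ge h_k/2$. Therefore

$$\sum_{k=k_1}^{k_2-1}l_k\ge\frac{T_2-T_1}4.\tag{17}$$

We shall show that this sum is $O(\sqrt\varepsilon)$. From now on $k_1\le k<k_2$. Call an index $j\le k$ *old* if $\tau_j<T_0$, and *recent* otherwise. An old index has $\tau_k-\tau_j\ge T_1-T_0$, so (14) gives

$$\sum_{k:\ t_k\text{ old}}l_k=O(\varepsilon).\tag{18}$$

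*Step 3: the old half-spaces.* We claim that, with $c':=\gamma c/2$,

$$d_k\ge c'|w^k|+24\omega,\qquad\text{and}\qquad\delta_j(0,y^k)\le\Gamma\omega\ \text{ for all old }j.\tag{19}$$

If $z^j\in U$ and $|u^j|\ge3r$, then (6)–(8) give

$$\delta_j(0,y^k)=\frac{\omega|u^j|}{\|F_\omega(z^j)\|}\left(\Lambda+\frac{\langle gv^j,y^k-v^j\rangle}{|u^j|}+b\big(\operatorname{Re}(v^j-y^k)-D\big)-b^2|u^j|\right).\tag{20}$$

For $j<k_0$, the third term in the bracket has absolute value at most $1+O(\varepsilon)$, by (9) and (14).

Let $j\in J$. The second term is at least $-1-O(\varepsilon)$, by (5), (9) and (E2). The fourth term is at least $-1$. As $\omega\to0$, we have $\|F_\omega(z^j)\|/|u^j|\to\nu$ and $P^j/\|F_\omega(z^j)\|\to-\mathrm i\bar u^j/|\bar u^j|$. Hence (E2) gives

$$\max_{j\in J}\delta_j(x^k)\ge\frac c2|w^k|+\frac{(\Lambda-4)\omega}\nu.$$

With (3), this proves the first part of (19).

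For outer $j$, the second part follows from (11). For any other old $j$ we have $\tau_k-\tau_j\in[T_1-T_0,T_2]$. So $\langle gv^j,y^k-v^j\rangle\le-c_3$ for some $c_3>0$ independent of $\varepsilon$. If $4b|u^j|\le c_3$, then $\langle Q^j,y^k-v^j\rangle\le0$, and hence $\delta_j(0,y^k)\le0$. Otherwise $|u^j|\ge3r$, and $j<k_0$ by (14) and (15). The bracket in (20) is then at most $\Lambda+2$, and the factor before it is at most $\omega/\nu$. This proves (19).

*Step 4: the recent half-spaces.* For recent $j$ we have $Q^j=gY(\tau_j)+O(\sqrt\varepsilon)$. By (9) and $b\ge14$, the unit vectors $q^j:=Q^j/|Q^j|$ have pairwise inner products at least $1/2$. For $k_1\le k\le k_2$ define

$$m_k:=(|w^k|-r)_+,\qquad s_k:=\max_{j<k\text{ recent}}\langle q^j,y^k-y^j\rangle_+,\qquad V_k:=\sqrt{m_k^2+9s_k^2},$$

where an empty maximum is zero. By (5) and (14), $V_{k_1}=O(\sqrt\varepsilon)$.

Suppose that $t_k$ is old. Lemma 2.1(a) with $p=(0,y^k)$ and (19) give $|w^{k+1}|^2\le|w^k|^2-d_k^2+2\Gamma\omega d_k$. If $d_k\ge2\Gamma\omega$, then $|w^{k+1}|\le|w^k|$. Otherwise $|w^{k+1}|\le|w^k|+d_k\le2d_k/c'\le r$. In both cases $m_{k+1}\le m_k$. Since $s_{k+1}\le s_k+l_k$, we obtain

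$$V_{k+1}\le V_k+3l_k.\tag{21}$$

Suppose that $j=t_k$ is recent. Then $y^{k+1}=y^k-l_kq^j$, so $s_{k+1}\le(s_k-l_k/2)_+$. Apply (13) with $w$ equal to the projection of $w^k$ onto $\mathbb B(0,r)$. Since $R$ is monotone and $R(w)=0$,

$$\beta_k\langle P^j,w-u^j\rangle\le h_kb^2r^2\le\omega d_k.$$

By (15), $h_k\langle Q^j,y^k-v^j\rangle\le l_k(s_k+5\omega)$. Using $l_k\le d_k$ and $d_k\ge24\omega$, we get

$$m_{k+1}^2\le m_k^2-d_k^2/2+2l_ks_k.$$

If $l_k\le2s_k$, then $s_{k+1}^2\le s_k^2-l_ks_k/2$. If $l_k>2s_k$, then $s_{k+1}=0$, $2l_ks_k\le d_k^2/4+4s_k^2$ and $l_ks_k\le d_k^2/2$. In either case

$$V_k^2-V_{k+1}^2\ge\frac{d_k^2}8+\frac{l_ks_k}4\ge\frac{c'}{12}\,l_kV_k,$$

where the last inequality uses $V_k\le d_k/c'+3s_k$. In particular $V_k>0$, and

$$V_{k+1}\le V_k-c'l_k/24.\tag{22}$$

Summing (21) and (22) and using (18), we find $\sum_{k=k_1}^{k_2-1}l_k=O(\sqrt\varepsilon)$. For small $\varepsilon$ this contradicts (17). □

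The first lower bound now follows.

**Theorem 3.4 [Quadratic lower bound]** Fix $L>0$ and the parameters $\alpha_{\min},\alpha_{\max},\eta,\sigma,\gamma$. There are $c_0>0$ and a ball $\mathcal B\subset\mathbb R^4\setminus\{0\}$ of positive radius with the following property. For every $\kappa\ge1/c_0$ there is an $L$-Lipschitz, $(L/\kappa)$-strongly monotone mapping $F$ on $C=\mathbb R^4$, with solution $x^*=0$, such that every sequence generated by Algorithm 1 from $x^0\in\mathcal B$ satisfies

$$\|x^k-x^*\|\ge\tfrac14\|x^0-x^*\|\quad\text{for all }k\le c_0\kappa^2.$$

*Proof* Put $\mathcal A:=[\alpha_{\min}/\alpha_{\max},1]$ and $\nu:=\frac18\min\{\frac12,\sigma,\alpha_{\max}L\}$. Take $c$ from Lemma 3.1. Let $\omega:=2\alpha_{\max}L/\kappa$ and $F:=\Phi_\omega/\alpha_{\max}$.

By Lemma 3.2, for large $\kappa$ the mapping $F$ has the required moduli, and (2) holds for every trial step. So Algorithm 1 generates a run of $\Phi_\omega$. Apply Proposition 3.3 with $F_\omega=\Phi_\omega$ and $\bar w=1/2$. Let $\mathcal B$ be a ball about $(a/2,1)$ of radius at most $c_1$ on which $0<\|x^0\|\le8/7$. □

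*Remark 3.5* The trial steps and the indices $t_k$ may be chosen with full knowledge of $F$. Since $\gamma$ is arbitrary, it does not help to keep the newest half-space unless an older one is farther by a fixed factor. The theorem also holds for every closed convex $C\supset\mathbb B(0,2)$, because $P_C$ is then never active.

The constant $c_0$ depends on the safeguards and is not computed here. The theorem concerns growth in $\kappa$ and makes no claim about moderately conditioned problems.

## 4 Asymptotic lower bound for simplified IPA

Theorem 3.4 leaves open whether the slow phase can occur only once. We now make it recur at infinitely many scales. In this section $\mathcal A=\{1\}$ and $\gamma=1$.

We first show that a run arriving along a ray can be led into an enclosing half turn.

**Lemma 4.1** Let $0<\ell\le1/36$. There are $\nu\in(0,\ell/16]$, $c>0$, $\bar w\in[3,4]$ and a monotone $\ell$-Lipschitz mapping $N$ satisfying (4) such that every run from $\bar w$ is $c$-enclosing. Moreover, $N(w)$ is a positive multiple of $w$ for $|w|\ge\bar w$.

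*Proof* Start with $w^0=3$ and

$$N(w):=\big(p(|w|)-\mathrm iq(|w|)\big)w,\qquad p(\rho):=\tfrac\ell2(1-1/\rho)_+,\qquad q(\rho):=\nu(1-\chi(\rho)).$$

As in Lemma 3.2, $N$ is monotone and $\frac{3\ell}4$-Lipschitz for $\nu\le\ell/16$. For a run, put $\rho_k:=|w^k|$ and let $f$ be the first index with $|u^f|<1$. We have

$$|u^k|-1\ge(\rho_k-1)/2\ \text{ if }\rho_k\ge1,\qquad|u^k|=\sqrt{1+\nu^2}\,\rho_k\ \text{ if }\rho_k\le1.\tag{23}$$

*Step 1: for small $\nu$, the points $w^0,\dots,w^f$ of every run lie in the open sector $|\arg w|<\pi/4$.* Fix a small $\xi>0$. For $\nu=0$ the only run is $w^k=1+2(1-\ell/2)^k$. By Lemma 2.2 there is $m$ such that, for small $\nu$, every run has the following properties:

-	it stays within $\xi$ of the segment $[1,3]$ up to index $m$;
-	$|w^m-1|\le\xi$ and $m<f$;
-	$1\in H_j$ for all $j<m$.

Below, $M$ denotes constants depending only on $\ell$. Let $m\le k<f$. Lemma 2.1(c) gives $d_k\ge\nu/4$. For $j\le k$, (23) gives $p(|u^j|)\ge(\rho_k-1)_+/M$, and we also have $-\delta_j(0)\ge p(|u^j|)/(p(|u^j|)+\nu)$. Lemma 2.1(a), applied at the origin, therefore yields

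$$d_k\le M\,\frac{\rho_k-\rho_{k+1}}{\Psi(\rho_k)},\qquad\Psi(\rho):=\nu+\frac{(\rho-1)_+}{(\rho-1)_++\nu}.$$

The function $\Psi$ is nondecreasing, and $\rho_{f-1}\ge1-\nu^2$. Hence

$$\sum_{k=m}^{f-2}d_k\le M\int_{1-\nu^2}^{1+\xi}\frac{d\rho}{\Psi(\rho)}\le M\big(2\nu+\xi+2\nu\ln(1/\nu)\big).$$

So, for small $\nu$, the points $w^k$ and $u^k$ with $m\le k<f$ are within $M\xi$ of $1$. Every $H_j$ with $j<f$ thus meets $\mathbb B(1,M\xi)$, which gives $d_{f-1}\le2M\xi$. Fix $\xi$ small and then $\nu$ small.

*Step 2: condition (E1).* Each iteration allows finitely many choices, so by König's lemma there are finitely many segments $w^0,\dots,w^f$. Choose $\rho'\in(3/4,1)$ larger than all the values $|u^f|$, and add $\epsilon(1-\rho'/\rho)_+$ to $p(\rho)$.

For small $\epsilon>0$, the new $N$ is monotone and $\ell$-Lipschitz. By Lemma 2.2, each of its runs has an index $f$ with the sector property of Step 1, with $|u^k|>\rho'$ for $k<f$, and with $|w^f|,|u^f|<\rho'$. Then $|u^k|<\rho'$ for all $k\ge f$. The origin is interior to $H_j$ for $j<f$, and it lies on the boundary of $H_j$ for $j\ge f$. At the end we rescale $\rho'$ to $1$, which gives (4), (E1) and $\bar w=3/\rho'$.

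*Step 3: condition (E2).* As long as $w^k\ne0$, choose its argument $\theta_k$ with $\theta_0=0$ and $|\theta_k-\theta_{k-1}|\le\pi/2$. Let $\phi_k$ be the argument of $N(u^k)$ with $|\phi_k-\theta_k|<\pi/2$.

We have $N(u^k)=(\tilde p-\mathrm i\tilde q)(1-p+\mathrm iq)w^k$, where $p,q$ are evaluated at $|w^k|$ and $\tilde p,\tilde q$ at $|u^k|$. Here $\tilde q\ge q$. This is clear if $|u^k|\le2$; otherwise $|w^k|\ge4/3$, so $p\ge q$ and $|u^k|\le|w^k|$. Since $p,\tilde p\le1/2$, it follows that $\phi_k\le\theta_k$. For $k\ge f$ we have $\phi_k=\theta_k-\pi/2+\zeta$, where $\zeta:=\arctan\nu$. In particular $\phi_f<0$.

As long as $\phi_0,\dots,\phi_{k-1}<\pi$, we claim that

$$w^k\ne0,\qquad\min\{\theta_j,\pi\}\le\theta_k<3\pi/2\quad\text{for all }j\le k.\tag{24}$$

Assume (24) and $\phi_k<\pi$, and let $j=t_k$. Then $\theta_k-\phi_j\in[0,2\pi)$, and this difference is nonzero if $j\ge f$. Hence $w^{k+1}\ne0$. Since $w^k\notin H_j$, one of two cases occurs:

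-	$\theta_k-\phi_j<\pi/2$, and then $\theta_k\le\theta_{k+1}\le\phi_j+\pi/2$;
-	$\theta_k-\phi_j>3\pi/2$, and then $\pi<\phi_j+3\pi/2\le\theta_{k+1}\le\theta_k$.

Both cases preserve (24).

Next, two of the angles $\phi_j$ with $j\ge f$ differ by more than $\pi$. Suppose otherwise. Then all $\phi_j<\pi$, so (24) always holds. Since $w^k\to0$, eventually $t_k\ge f$. Then $\theta_k-\phi_{t_k}<3\pi/2$, so the first case occurs, and

$$\sin(\theta_{k+1}-\theta_k)=d_k/\rho_k\ge\sin\zeta.$$

Thus $\theta_k\to\infty$, contrary to (24).

Consecutive angles $\phi_j$ with $j\ge f$ differ by at most $\pi/2$. Hence finitely many of the corresponding normals are contained in no closed half-plane through the origin. This gives (E2) for the run at hand, and König's lemma gives one $c$ for all runs. □

We now place the example of Section 3 between two regions where the mapping is radial and affine. Put $e:=(0,1)\in\mathbb C^2$.

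**Lemma 4.2** Let $0<\ell\le1/36$. There are $s\ge64$ and $c_1>0$ such that, for all small $\omega$, there is an $18\ell$-Lipschitz, $\frac\omega4$-strongly monotone mapping $G$ on $\mathbb C^2$ with the following properties.

(a) $G(x)=8\ell x$ for $\|x\|\le\omega^2$, and $G(x)=8\ell(x-e)$ for $\|x-e\|\ge12$.

(b) Every run from $(s,1)$ has $\|x^k\|\ge2/7$ for $k\le c_1\omega^{-2}$, and $\operatorname{Re}w^k\le s$ for all $k$.

*Proof* Take $\nu,c,\bar w,N$ from Lemma 4.1, define the constants by (6), and put

$$A(w,y):=\Phi_\omega(w,y)+\big(aN(w/a)+\mathrm i\nu w,\ 0\big).$$

The mapping $R(w)+aN(w/a)+\mathrm i\nu w$ equals $R(w)$ for $|w|<a$, and it equals $aN(w/a)+6\nu rw/|w|$ for $|w|>3r$. So for small $\omega$, the mapping $A$ is $\frac\omega2$-strongly monotone and $2\ell$-Lipschitz. Define

$$\pi_0(\rho):=\min\{8\ell\rho,\tfrac\omega4(\tfrac15-\rho)_+\},\qquad\pi_1(\rho):=8\ell\min\{\rho,2(\rho-4)_+\},$$

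$$G(x):=\chi\Big(\frac{2\|x\|}{\omega^2}\Big)\Big(1-\chi\Big(\frac{\|x-e\|}4\Big)\Big)A(x)+\pi_0(\|x\|)\frac x{\|x\|}+\pi_1(\|x-e\|)\frac{x-e}{\|x-e\|}.$$

Then (a) holds, and $G=\Phi_\omega$ on $U$. The moduli are checked on three regions.

-	For $\|x\|\le\frac32\omega^2$, the term $R$ vanishes, so the Jacobian of $G$ is $8\ell I+O(\omega)$.
-	For $\|x-e\|\ge8$, the Jacobian is the sum of $8\ell I$, a monotone matrix of norm at most $2\ell$, and a matrix of norm at most $13\ell/2$.
-	Elsewhere both cutoffs equal one. The radial terms have disjoint supports, and their eigenvalues lie in $[-\omega/4,16\ell]$.

As $\omega\to0$, the mapping $G$ converges pointwise to a mapping $G_0$ with $G_0(w,1)=(N_0(w),0)$. Here $N_0(w)=aN(w/a)$ for $|w|\le4$, and $N_0(w)$ is a positive multiple of $w$ for $|w|\ge a\bar w$.

The continuous function $\rho\mapsto\rho-N_0(\rho)$ on $[a\bar w,\infty)$ takes values in $[\rho/2,\rho)$. So $a\bar w$ has successive preimages under it, and they tend to infinity. Let $s\ge\max\{64,1/\ell\}$ be one of them.

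A run of $N_0$ from $s$ moves along the real axis and reaches $a\bar w$ exactly. The half-spaces stored on the way contain $\mathbb B(0,a\bar w)$ and are never selected again. Hence, after scaling by $1/a$, every such run is $c$-enclosing. Proposition 3.3 now gives the first part of (b).

Finally, $x^1=((1-8\ell)s,1)$ has norm at most $s$. The second part of (b) follows from Lemma 2.1(b). □

A tie-breaking rule is called deterministic if it chooses $t_k$ as a function of the points and values of $F$ computed so far.

**Theorem 4.3 [Asymptotic lower bound]** Fix $L>0$ and $\lambda\in(0,1/L)$. There are $c_0,M>0$, depending only on $\lambda L$, with the following property. For every $\kappa\ge1/c_0$ and every deterministic tie-breaking rule, there are an $L$-Lipschitz, $(L/\kappa)$-strongly monotone mapping $F$ on $C=\mathbb R^4$ and a point $x^0\ne x^*$ for which IPA$_L$ satisfies

$$\|x^k-x^*\|\ge c_0\exp\Big(-\frac{M\ln\kappa}{\kappa^2}\,k\Big)\|x^0-x^*\|\quad\text{for all }k\ge0.$$

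*Proof* We construct $\lambda F$. Put $\ell:=\frac1{18}\min\{\frac12,\lambda L\}$ and $\omega:=4\lambda L/\kappa$. Take $G,s,c_1$ from Lemma 4.2, and let $K:=\lfloor c_1\omega^{-2}\rfloor$.

Consider the run of $G$ from $x^0=(s,1)$ determined by the rule. It tends to $0$. Strong monotonicity gives

$$-\delta_j(0)\ge\omega\|z^j\|/2\ge\omega\|x^j\|/4.\tag{25}$$

Since $x^{k+1}$ lies on the boundary of $H_{t_k}$, it follows that $\|x^{k+1}\|\ge\omega\|x^k\|/4$.

Let $m$ be the first index with $\|x^m\|\le\omega^3/4$. Then $\|x^m\|\ge\omega^4/16$. If $\|x^j\|>\omega^2$, then $H_j\supset\mathbb B(0,\omega^3/4)$ by (25). For the other $j$ we have

$$z^j=(1-8\ell)x^j,\qquad H_j=\{v:\langle z^j,v-z^j\rangle\le0\}.$$

The norms $\|x^j\|$ decrease strictly. So for $k\ge m$ the unique farthest half-space is $H_k$, and $x^{k+1}=(1-8\ell)x^k$.

Let $k_1$ be the first index with $\|x^{k_1}\|\le\omega^5$. Then $\|x^{k_1}\|\ge\omega^5/2$ and $k_1>K$. Every $H_j$ with $j<k_1$ contains

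$$W:=\{v\in\mathbb B(0,\omega^3/8):\langle x^{k_1},v-x^{k_1}\rangle\le0\}.$$

Put $\varrho_1:=\|x^{k_1}\|/s$, and choose an orthogonal matrix $\Theta$ with $\varrho_1\Theta(s,0)=x^{k_1}$. On $\mathbb B(0,\omega^2)$, replace $G$ by the copy

$$x\mapsto\varrho_1\Theta\,G(e+\Theta^Tx/\varrho_1).$$

By Lemma 4.2(a), this changes $G$ only in $\mathbb B(0,12\varrho_1)$, and it preserves both moduli. That ball lies in $W$ and contains no $x^j$ or $z^j$ with $j<k_1$. So the first $k_1$ iterations are unchanged.

By Lemmas 2.1(b) and 4.2(b), a run of the copy from $x^{k_1}$ stays in $W$, and its points $z^k$ stay in $\mathbb B(0,\omega^2)$. Hence the earlier half-spaces are never selected again. From index $k_1$ on, the new run is a scaled and isometric image of a run of $G$ from $(s,1)$.

Repeat this construction inside the copy, and continue. We obtain stages $i=0,1,\dots$ with first indices $k_i$, scales $\varrho_i$ and zeros $p_i$, where $k_0=0$, $\varrho_0=1$, $p_0=0$ and

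$$k_{i+1}>k_i+K,\qquad\omega^6\le\varrho_{i+1}/\varrho_i\le\omega^5,\qquad\|p_{i+1}-p_i\|=\varrho_{i+1}.$$

The balls $\mathbb B(p_i,12\varrho_{i+1})$ are nested. Each contains all stages after stage $i+1$ and lies in all half-spaces stored before $k_{i+1}$. So the induction continues.

Let $x^*:=\lim p_i$. The successive mappings are uniformly Lipschitz, and their values at each point other than $x^*$ are eventually constant. They converge to a mapping $\lambda F$ with the same moduli and with zero $x^*$. Its run consists of all the stages.

For small $\omega$ we have $\|x^*-p_i\|\le\varrho_i/28$. Given $k$, put $i:=\lfloor k/K\rfloor$, so that $k\le k_i+K$. Lemmas 2.1(b) and 4.2(b) give

$$\|x^k-x^*\|\ge\|x^{k_i+K}-x^*\|\ge\varrho_i/4\ge\tfrac14\,\omega^{6k/K}.$$

Since $\|x^0-x^*\|\le2s$ and $\omega=4\lambda L/\kappa$, the theorem follows. □

## 5 Convergence rates of IPA and related updates

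We return to a general closed convex set $C$ and compare (3) with three other updates:

(U1) $x^{k+1}:=P_{H_k}(x^k)$, as in [2, 3];

(U2) $x^{k+1}:=P_{H_0\cap\dots\cap H_k}(x^k)$, in the spirit of [5];

(U3) $\tilde x^k:=P_{H_k}(x^k)$, and $x^{k+1}$ is the projection of $\tilde x^k$ onto a half-space among $H_0,\dots,H_k$ farthest from $\tilde x^k$.

The estimates below use standard arguments. For $\gamma=1$, part (a) is [1, Theorem 5.1] specialized to strongly monotone mappings, with a different constant.

**Theorem 5.1** Let $F$ be $L$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$. Put $\hat\alpha:=\min\{\alpha_{\min},\eta\sigma/L\}$ and $\hat\sigma:=(1-\sigma)/(1+\sigma)$.

(a) Algorithm 1 satisfies

$$\|x^{k+1}-x^*\|^2\le\big(1-(\gamma\hat\sigma\hat\alpha\mu/3)^2\big)\|x^k-x^*\|^2.$$

(b) If (3) is replaced by (U1), (U2) or (U3), then

$$\|x^{k+1}-x^*\|^2\le\big(1-\hat\sigma^2\hat\alpha\mu/2\big)\|x^k-x^*\|^2.$$

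*Proof* We have $\alpha_k\ge\hat\alpha$ and $\hat\alpha\mu\le1$. Drop the index $k$, write $x^+$ for the next iterate, and assume $x\ne x^*$. Put $\rho:=\|x-z\|$ and $\xi:=x-z-\alpha(F(x)-F(z))$.

The vector $\xi-\alpha F(z)$ is normal to $C$ at $z$, and $\langle F(z),z-x^*\rangle\ge\mu\|z-x^*\|^2$. Together with (2), this gives

$$\langle\xi,z-x^*\rangle\ge\hat\alpha\mu\|z-x^*\|^2,\qquad\|\xi\|\le(1+\sigma)\rho,\qquad d:=\operatorname{dist}(x,H_k)\ge\hat\sigma\rho.\tag{26}$$

(a) By (26), $\|x-x^*\|\le\rho+\|z-x^*\|\le3\rho/(\hat\alpha\mu)$. The update (3) decreases $\|x-x^*\|^2$ by at least $(\gamma d)^2$, which proves (a).

(b) For (U1) and (U2) we have $x^+=P_{\Omega\cap H_k}(x)$, where $\Omega$ is a polyhedron containing $x$ and $x^*$; for (U1) take $\Omega=\mathbb R^n$. So $x-x^+=t\xi+\xi'$, with $t\ge0$ and $\xi'$ normal to $\Omega$ at $x^+$.

Taking the inner product with $x-x^+$ gives $t\|\xi\|\ge\|x-x^+\|\ge d$. Hence $2t\ge\hat\sigma$, and $x^+$ lies on the boundary of $H_k$. Therefore

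$$\begin{aligned}\|x-x^*\|^2-\|x^+-x^*\|^2&\ge d^2+2t\langle\xi,z-x^*\rangle\\&\ge\hat\sigma^2\hat\alpha\mu\big(\rho^2+\|z-x^*\|^2\big)\ge\tfrac12\hat\sigma^2\hat\alpha\mu\|x-x^*\|^2.\end{aligned}$$

The second projection in (U3) does not increase the distance to $x^*$. □

Like IPA, the update (U3) projects only onto single half-spaces. It also keeps the convergence theorem for which IPA was designed.

**Proposition 5.2** Let $F$ be continuous on $\mathbb R^n$, and let $S_D\ne\emptyset$. If (3) is replaced by (U3), then $\{x^k\}$ converges to a point of $S$.

*Proof* If some $x^k$ lies in $S$, the omitted stopping test ends the algorithm there, so assume this does not happen. By [1, Lemma 3.3], $S_D\subset\bigcap_jH_j$. For every $p$ in this intersection,

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\|x^k-\tilde x^k\|^2-\|\tilde x^k-x^{k+1}\|^2.$$

So $\{x^k\}$ is bounded, and

$$\max_{j\le k}\operatorname{dist}(x^k,H_j)\le\|x^k-\tilde x^k\|+\|\tilde x^k-x^{k+1}\|\to0.$$

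Any cluster point therefore lies in $\bigcap_jH_j$. Taking it as $p$ shows that the whole sequence converges. The proof of [1, Theorem 3.4(d)] shows that cluster points lie in $S$, using only (2), the boundedness of $\{x^k\}$ and $\operatorname{dist}(x^k,H_k)\to0$. Hence the limit lies in $S$. □

*Remark 5.3* Fix $L$ and the parameters. By Theorems 3.4 and 5.1, the worst-case number of iterations that IPA needs to divide the error by four in $\mathbb R^4$ is $\Theta(\kappa^2)$. For each of (U1)–(U3) it is $O(\kappa)$. We do not know whether the factor $\ln\kappa$ in Theorem 4.3 can be removed, or whether that theorem extends to all step-size rules.

## References

1. Ye, M.: An infeasible projection type algorithm for nonmonotone variational inequalities. Numer. Algorithms **89**, 1723–1742 (2022)
2. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
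3. He, B.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
4. Arefizadeh, S., Nedić, A.: On non-monotone variational inequalities. arXiv:2510.02724 (2025)
5. Ye, M., He, Y.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)
6. Burachik, R.S., Díaz Millán, R.: A projection algorithm for non-monotone variational inequalities. Set-Valued Var. Anal. **28**, 149–166 (2020)
7. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. Proc. Mach. Learn. Res. **125**, 1758–1784 (2020)
8. Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. **60**, 237–252 (1995)
9. Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
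10. Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. **194**, 901–935 (2022)
11. Agmon, S.: The relaxation method for linear inequalities. Canad. J. Math. **6**, 382–392 (1954)
12. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Canad. J. Math. **6**, 393–404 (1954)
13. Goffin, J.-L.: The relaxation method for solving systems of linear inequalities. Math. Oper. Res. **5**, 388–414 (1980)
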